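# A SHORT PROOF OF THE COX–HIGHAM FORMULA FOR EQUALITY CONSTRAINED LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Let $y\ne0$ approximate a solution of $\min_{Bx=d}\|b-Ax\|_2$, and fix perturbations to $B$ and $d$ under which $y$ satisfies the constraints. Cox and Higham found a smallest perturbation to $A$ and $b$, in a weighted Frobenius norm, that makes $y$ an exact solution. We give a short, self-contained proof of their theorem, including its formulae for the optimal perturbations. Pythagoras' theorem, applied along the perturbed residual, gives a lower bound, and a matrix of rank at most two attains it. The admissible perturbations are never parametrized, and $A$ and $b$ are treated together. The Waldén–Karlson–Sun formula for the unconstrained problem is a special case.

*AMS subject classification:* 65F20

*Key words:* Equality constrained least squares problem, backward error, optimal perturbation, orthogonal projector.

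## 1 Introduction.

The backward error of a computed solution is the distance from the given data to the set of data for which that solution is exact. For a linear system this set is affine and the distance is easily found. For a least squares problem the set is defined by quadratic equations, and it is much less clear that an explicit formula should exist.

Waldén, Karlson and Sun [10] found such a formula for the unconstrained least squares (LS) problem, and Sun [9] extended it to multiple right-hand sides. Estimates and reformulations are given in [3, 4, 5]. Cox and Higham [2] carried the analysis over to the equality constrained problem

$$
\text{LSE}:\quad \min_{Bx=d}\|b-Ax\|_2,\qquad A\in\mathbb R^{m\times n},\quad B\in\mathbb R^{p\times n}. \tag{1.1}
$$

Their main result, [2, Theorem 4.2], concerns a vector $y\neq0$ that satisfies a prescribed perturbation of the constraints. It gives the least change to $A$ and $b$ for which $y$ is optimal, and hence an upper bound on the backward error in which all four data are free to vary.

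The proof in [2] first describes every admissible perturbation of $A$, then minimizes over the three parameters in that description, and finally refers to an argument in [10] to admit perturbations of $b$. Our purpose is to show that two norm inequalities can replace nearly all of this work. We use only Pythagoras' theorem, the Cauchy–Schwarz inequality and the Rayleigh quotient characterization of the smallest eigenvalue.

Section 2 reviews the earlier results and identifies the ideas that we borrow. Section 3 contains the whole proof and depends on no result from Section 2. In Section 4 we specialize to the LS problem and to a quantity that arises in least squares minimization over a sphere (the LSS problem).

## 2 Earlier results and their proofs.

We write $X^+$ for the pseudo-inverse of $X$, so that $x^+=x^T/\|x\|_2^2$ for a vector $x\ne0$, and $0^+=0$. The backward error of $y$ for the LS problem, with weight $\theta>0$, is

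$$
\eta(y)=\min\{\,\|[E\ \ \theta f]\|_F : y \text{ minimizes } \|b+f-(A+E)x\|_2\,\}.
$$

Waldén, Karlson and Sun [10] express $\eta(y)$ through the smallest eigenvalue of a rank-one modification of $AA^T$. Their proof rests on a parametrization of the admissible matrices $E$. A unified derivation of parametrizations of this kind was later given by Chang, Paige and Titley-Peloquin [1].

The proof of Cox and Higham, which is the only one we know for the LSE problem, extends that of [10]. Let $B+F$ be the perturbed constraint matrix and let $r=b-Ay$. The steps are as follows.

1. Optimality of $y$ is expressed with Lagrange multipliers [2, Lemma 4.1].
2. For $f=0$, the admissible $E$ are shown to be exactly the matrices
$$
v\big(w^T(B+F)-v^+A\big)+(I-vv^+)\big(ry^++Z(I-yy^+)\big),
$$
with $v$, $w$ and $Z$ arbitrary [2, Lemma 3.1].
3. The matrix $Z$ is removed by a trace calculation and an eigenvalue inequality [2, Lemma 3.2].
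4. The vector $w$ is removed by solving an auxiliary least squares problem.
5. A Rayleigh quotient is minimized over $v$.
6. Perturbations to $b$ are added by an appeal to the proof of [10, Corollary 2.1].

We retain step 5 and replace step 1 by an orthogonality condition. Steps 2, 3, 4 and 6 are not needed.

Several of our ingredients are known. Splitting $E$ along the perturbed residual is the starting point of the parametrizations in [10] and [2]. The optimal perturbation combines a rank-one correction of the type used by Rigal and Gaches [7] for linear systems with a projection of the type used by Stewart [8] for the LS problem. Appending $-1/\theta$ to $y$ is also an established device. It appears in Hallman [5], whose equation (2) states, without proof, the unconstrained backward error as a minimum over projectors. The expression minimized there corresponds to the left-hand side of (3.7) below with $P=I$.

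Our contribution is to obtain that expression directly from the optimality condition, with the constraints and the perturbation of $b$ present from the outset. We have compared our argument in detail only with [2] and [5], and we claim no priority for its unconstrained special case.

## 3 The LSE problem.

Fix $y\in\mathbb R^n$ and perturbations $F$ and $g$ with $(B+F)y=d+g$. No assumption is made on the ranks or dimensions of the matrices. Let

$$
P=I-(B+F)^+(B+F),
$$

the orthogonal projector onto the null space of $B+F$. Call the pair $(E,f)$ *admissible* if $y$ solves

$$
\min_{(B+F)x=d+g}\|b+f-(A+E)x\|_2 .
$$

The quantity to be determined is

$$
\rho(y)=\min\{\,\|[E\ \ \theta f]\|_F : (E,f)\text{ is admissible}\,\}. \tag{3.1}
$$

We begin with the usual optimality condition.

**LEMMA 3.1.** *The pair $(E,f)$ is admissible if and only if the perturbed residual $s=b+f-(A+E)y$ satisfies*

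$$
s^T(A+E)P=0. \tag{3.2}
$$

PROOF. The vectors satisfying the constraints are $y+Ph$, $h\in\mathbb R^n$, and their residuals are $s-(A+E)Ph$. Thus $y$ is optimal exactly when $0$ is the point of the range of $(A+E)P$ nearest to $s$, that is, when $s$ is orthogonal to that range. □

**THEOREM 3.2.** (Cox and Higham [2, Theorem 4.2]) *Let $y\ne0$, $(B+F)y=d+g$ and $0<\theta<\infty$. Put*

$$
r=b-Ay,\qquad
\mu=\frac{\theta^2\|y\|_2^2}{1+\theta^2\|y\|_2^2},\qquad
\phi=\sqrt\mu\,\frac{\|r\|_2}{\|y\|_2},\qquad
M=APA^T-\mu\frac{rr^T}{\|y\|_2^2},
$$

*and let $v$ be an eigenvector for the smallest eigenvalue $\lambda_*$ of $M$. Then*

$$
\rho(y)=\begin{cases}\phi,&\lambda_*\ge0,\\[1ex] (\phi^2+\lambda_*)^{1/2},&\lambda_*<0,\end{cases} \tag{3.3}
$$

*and the minimum in* (3.1) *is attained at*

$$
(E_*,f_*)=\begin{cases}
\left(\mu ry^+,\ -\dfrac{r}{1+\theta^2\|y\|_2^2}\right),&\lambda_*\ge0,\\[3ex]
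\left(\mu ry^+-vv^+(AP+\mu ry^+),\ -\dfrac{(I-vv^+)r}{1+\theta^2\|y\|_2^2}\right),&\lambda_*<0.
\end{cases} \tag{3.4}
$$

PROOF. Write

$$
\Delta=[E\ \ \theta f],\qquad z=\begin{bmatrix}y\\-1/\theta\end{bmatrix},
\qquad\text{so that}\qquad s=r-\Delta z,\qquad \|z\|_2^2=\frac{\|y\|_2^2}{\mu}. \tag{3.5}
$$

If $u\in\mathbb R^m$ is a unit vector or zero and $Q=I-uu^T$, then Pythagoras' theorem, applied to the columns of $\Delta$ and to $r$, gives

$$
\|\Delta\|_F^2=\|u^T\Delta\|_2^2+\|Q\Delta\|_F^2, \tag{3.6}
$$

$$
\|u^TAP\|_2^2+\frac{\|Qr\|_2^2}{\|z\|_2^2}
=u^TAPA^Tu+\frac{\|r\|_2^2-(u^Tr)^2}{\|z\|_2^2}
=\phi^2+u^TMu. \tag{3.7}
$$

*Lower bound.* Let $(E,f)$ be admissible. Take $u=s/\|s\|_2$, or $u=0$ if $s=0$. Then $u^TAP=-u^TEP$ by (3.2), and $Qr=Q\Delta z$ because $Qs=0$. Hence

$$
\|u^TAP\|_2\le\|u^TE\|_2\le\|u^T\Delta\|_2,\qquad \|Qr\|_2\le\|Q\Delta\|_F\,\|z\|_2,
$$

and so, by (3.6) and (3.7),

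$$
\|\Delta\|_F^2\ \ge\ \phi^2+u^TMu\ \ge\ \phi^2+\min(\lambda_*,0).
$$

*Attainment.* Now take $u=0$ if $\lambda_*\ge0$ and $u=v/\|v\|_2$ otherwise, so that $u^TMu=\min(\lambda_*,0)$. Define $E$ and $f$ by

$$
\Delta=Qrz^+-uu^T[AP\ \ 0]. \tag{3.8}
$$

Then $u^T\Delta=-[u^TAP\ \ 0]$ and $Q\Delta=Qrz^+$. The first equation gives $u^T(A+E)P=0$. The second gives $Qs=0$, so $s$ is a multiple of $u$. Therefore (3.2) holds and $(E,f)$ is admissible. Substituting the same two equations in (3.6) and using (3.7), we obtain $\|\Delta\|_F^2=\phi^2+\min(\lambda_*,0)$, which proves (3.3). Finally, (3.8) is (3.4) written as one matrix, because

$$
z^+=\left[\,\mu y^+\quad -\frac{\theta}{1+\theta^2\|y\|_2^2}\,\right].\qquad\square
$$

The theorem also holds for the two extreme weights. For $\theta=\infty$, meaning that $f=0$ is imposed and $\mu=1$, the same proof applies with $\Delta=E$, $z=y$ and the zero column deleted from (3.8). For $\theta=0$ we have $\mu=\phi=0$ and $\lambda_*\ge0$, and the pair $(0,-r)$ in (3.4) is admissible at no cost.

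The two terms on the left of (3.7) explain the formula. The first is the squared cost of making the combination $u^T(b-Ax)$ of the residuals constant on the constraint set. The second is the squared cost of making all the combinations orthogonal to $u$ vanish at $y$. The eigenvalue problem selects the cheapest $u$.

The singular value form of the result, which is preferable in floating point arithmetic, follows at once.

**COROLLARY 3.3.** (Cox and Higham [2, Corollary 4.3]) *Under the assumptions of Theorem* 3.2, *let $K=[AP\ \ \ \phi(I-rr^+)]$. Then*

$$
\rho(y)=\min\{\phi,\ \sigma_{\min}(K)\},
$$

*and $v$ in* (3.4) *may be any left singular vector of $K$ for its smallest singular value $\sigma_{\min}(K)$.*

PROOF. The matrix $K$ is $m\times(n+m)$, and $KK^T=APA^T+\phi^2(I-rr^+)=M+\phi^2I$. □

## 4 The LS and LSS problems.

To bound the backward error for the LSS problem $\min_{\|x\|_2\le\alpha}\|b-Ax\|_2$, Cox and Higham use the quantity

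$$
\psi(y)=\min\{\,\|[E\ \ \theta f]\|_F:(A+E)^T(b+f-(A+E)y)=\xi y\text{ for some }\xi\in\mathbb R\,\}.
$$

The true LSS backward error involves the further restriction $\xi\ge0$. We do not consider it here; see [2, Section 6] and Malyshev [6]. Both $\eta(y)$ and $\psi(y)$ are instances of $\rho(y)$.

**COROLLARY 4.1.** (Waldén, Karlson and Sun [10]; Cox and Higham [2, Theorem 6.1]) *Let $y\ne0$ and $0<\theta<\infty$. With $P=I$, the formulae* (3.3) *and* (3.4) *give $\eta(y)$ and a pair attaining it. With $P=I-yy^+$, they give $\psi(y)$ and a pair attaining it.*

PROOF. For $\eta(y)$, apply Theorem 3.2 with $B+F=0$ and $d+g=0$. For $\psi(y)$, apply it with $B+F=y^T$ and $d+g=y^Ty$. In the latter case (3.2) says precisely that $(A+E)^Ts$ is a multiple of $y$. □

Cox and Higham ask whether, conversely, their theorem can be deduced from the unconstrained one. They consider the LS problem obtained by eliminating the constraints, whose data in our notation are

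$$
\widetilde A=AP,\qquad \widetilde b=b-A(B+F)^+(d+g)=r+APy, \tag{4.1}
$$

and point to difficulties in translating its backward errors to the LSE problem. The splitting used in Section 3 supplies a translation. The following proof does not use Theorem 3.2.

**THEOREM 4.2.** *Let $y\ne0$, $(B+F)y=d+g$ and $0<\theta<\infty$. Then $\rho(y)$ equals the backward error $\eta(y)$ for the LS problem with data* (4.1).

PROOF. A pair $(E,f)$ produces the same perturbed residual $s=r+f-Ey$ in both problems. It is admissible for the LS problem when $s^T(AP+E)=0$, and multiplying this equation by $P$ gives (3.2). Hence $\rho(y)\le\eta(y)$.

Conversely, let $(E,f)$ satisfy (3.2). Take $u=s/\|s\|_2$, or $u=0$ if $s=0$, and put

$$
E'=(I-uu^T)E+uu^TEP.
$$

Then $\|E'\|_F\le\|E\|_F$ and $u^T(AP+E')=u^T(A+E)P=0$. The perturbed residual for $(E',f)$ is $s+uu^TE(I-P)y$, which is a multiple of $u$. So $(E',f)$ is admissible for the LS problem, and $\eta(y)\le\rho(y)$. □

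## 5 Conclusions.

The Cox–Higham formula can be proved without a description of the set of admissible perturbations. The direction of the perturbed residual alone determines a lower bound on the size of a perturbation, and the smallest of these bounds is attained by the matrix (3.8). This one argument gives the minimum and the optimal perturbations, with or without perturbations to $b$, and covers the quantities $\eta(y)$ and $\psi(y)$ as well.

As in [2], the perturbations to $B$ and $d$ have been held fixed. Minimization over all four perturbations is a different problem, which we have not addressed.

## REFERENCES

1. X.-W. Chang, C. C. Paige, and D. Titley-Peloquin, *Characterizing matrices that are consistent with given solutions*, SIAM J. Matrix Anal. Appl., 30:4 (2008), pp. 1406–1420.
2. A. J. Cox and N. J. Higham, *Backward error bounds for constrained least squares problems*, BIT, 39:2 (1999), pp. 210–227.
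3. S. Gratton, P. Jiránek, and D. Titley-Peloquin, *Simple backward error bounds for linear least-squares problems*, Linear Algebra Appl., 439:1 (2013), pp. 78–89.
4. E. Hallman, *Estimating the backward error for the least-squares problem with multiple right-hand sides*, Linear Algebra Appl., 605 (2020), pp. 227–238.
5. E. Hallman, *A variational equation and lower bound for the linear least-squares backward error*, arXiv:2605.09211, May 2026.
6. A. N. Malyshev, *Optimal backward perturbation bounds for the LSS problem*, BIT, 41:2 (2001), pp. 430–432.
7. J. L. Rigal and J. Gaches, *On the compatibility of a given solution with the data of a linear system*, J. Assoc. Comput. Mach., 14:3 (1967), pp. 543–548.
8. G. W. Stewart, *Research, development, and LINPACK*, in Mathematical Software III, Academic Press, New York, 1977, pp. 1–14.
9. J. Sun, *Optimal backward perturbation bounds for the linear least-squares problem with multiple right-hand sides*, IMA J. Numer. Anal., 16:1 (1996), pp. 1–11.
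10. B. Waldén, R. Karlson, and J. Sun, *Optimal backward perturbation bounds for the linear least squares problem*, Numer. Linear Algebra Appl., 2:3 (1995), pp. 271–286.
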